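# The Critical Violation Weight in Reinforcement Learning with Soft Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed product of Cai, Xiao, Li and Kan, an agent earns a reward at accepting automaton states and pays a weight $\beta$ for each proposition that it revises. This paper determines how large $\beta$ can be if optimal policies are to satisfy the acceptance condition in an unknown finite environment. We consider limit-deterministic automata whose accepting cycles lie in a single aperiodic component that is reachable from every state. Each such automaton has a critical weight $\beta^*$. Below it, one discount factor works for all environments. Above it, one finite Markov chain defeats every discount factor close to one. The number $1/\beta^*$ can be computed to any precision. However, it is undecidable whether $\beta^*\ge 1/2$, even for deterministic automata of linear temporal logic (LTL) formulas. A five-state example has an irrational critical weight. Another example shows that the threshold theorem can fail when there are several accepting components.

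## I. INTRODUCTION

An LTL task may be impossible in the environment where a robot is deployed. Cai, Xiao, Li and Kan [1] handle this by letting the agent give the task automaton a letter that differs from the observed label. Accepting states are rewarded, revisions are penalized with weight $\beta$, and Q-learning maximizes the discounted return. Their first objective is acceptance of the revised word. Their second is a small violation cost, so they recommend a large $\beta$.

Theorem 2 of [1] asserts acceptance for suitable $\beta$ and discount factor $\gamma$. The conditions in its proof involve transition probabilities and sizes of recurrent classes, which a model-free learner does not know. We ask whether this dependence can be removed, and how large $\beta$ can then be.

**Related Works:** The violation cost comes from Guo and Dimarogonas [2]. For hard LTL constraints, the reward schemes of [3], [4] are correct beyond a parameter threshold that depends on the environment. Alur et al. [5] show that discounted rewards cannot preserve optimality for such constraints uniformly over environments. Acceptance in the relaxed product behaves differently, because the agent controls the automaton.

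Benedikt, Puppis and Riveros [6] compute the worst-case cost per letter of deterministic streaming repair through a mean-payoff game. Dave et al. [7] study optimal repair for $\omega$-regular properties. In our problem the environment cannot observe the revisions, which leads to a game with a blind player.

The closest result in form is that of Chatterjee, Lurie, Saona and Ziliotto [8]. They prove that long-run values of ergodic unobservable Markov decision processes (MDPs) are approximable, by aggregating states at the ends of blocks, and that the exact problem is undecidable. We also aggregate at the ends of blocks. An approximation of the value does not suffice here, since an arbitrarily small positive reward rate makes a patient agent accept. Our finite model must therefore have no positive error at all. To achieve this we use maximal sets of states that never merge, a device familiar from road coloring [9]. Our undecidability proof combines probabilistic automata [10], [11] with the jointly generated coin of [12].

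**Contributions:** The first three results concern automata with one aperiodic accepting component (Assumption 1).

(i) We prove a sharp threshold $\beta^*$. Smaller weights guarantee acceptance with a discount factor that does not depend on the model. Larger weights fail on a finite Markov chain for all discount factors near one.

(ii) We show that $1/\beta^*$ is computable to any precision, while exact comparison is undecidable. The size of the smallest counterexample has no computable bound.

(iii) We compute $\beta^*$ for two tasks. For one of them it is irrational, and testing on deterministic environments overestimates it.

(iv) We show that the threshold theorem is false if Assumption 1 is dropped.

## II. PRELIMINARIES

### A. Labeled MDP

Let $\Pi$ be a set of $m\ge1$ propositions and let $\Sigma=2^\Pi$. Write $\rho(l,\sigma)=|l\,\triangle\,\sigma|$ for the Hamming distance.

**Definition 1.** A *model* is a finite MDP with state set $S$, initial state $s_0$ and labeling $\ell:S\to\Sigma$. A *Markov chain* is a model with one action.

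The probabilistic labels of [1] are covered by including the sampled label in the state. We use standard facts about MDPs from [13].

### B. Automaton and Relaxed Product

An automaton $\mathcal A$ has a set $Q$ of $n$ states, an initial state $q_0$ and an accepting set $F$. Each edge $e$ either carries a letter $\lambda(e)\in\Sigma$ or is an $\epsilon$-edge. A state need not have an edge for every letter. For the frontier automaton of [1], $F$ is the union of the accepting sets, since a recurrent class meets all of them or none [1, Lemma 3].

**Assumption 1.** Every state is reachable from $q_0$, and some $C\subseteq Q$ has the following properties.

1. $C$ meets $F$, is reachable from every state, and has no outgoing edge.
2. $C$ has no $\epsilon$-edges, and its edges define a partial function $\delta:C\times\Sigma\to C$.
3. For some $d\ge1$, there is a path of exactly $d$ edges from any state of $C$ to any state of $C$.
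4. No $\epsilon$-edge, and no accepting state outside $C$, lies on a cycle.

Nondeterminism is allowed outside $C$. The assumption is in force everywhere except in Case 3 of Section VI.

**Definition 2.** The *relaxed product* has state set $S\times Q$. At $(s,q)$ the agent chooses a model action and an edge from $q$ with some letter $\sigma$. Both components then move, and the reward is
$$\mathbf 1_F(q)-\beta\rho(\ell(s),\sigma).$$
The agent may instead take an $\epsilon$-edge. This uses one step, leaves $s$ unchanged and pays $\mathbf 1_F(q)$.

Our $\beta>0$ is the ratio $\beta/r_\Lambda$ of [1].

*Remark 1.* In [1] the cost is also multiplied by a label probability. That factor is one in all our counterexamples, and the proof of Lemma 2 remains valid with any such factor in $[0,1]$. Our theorems therefore hold under either convention.

## III. Problem Statement and Challenge

A *policy* is deterministic and stationary on the relaxed product. It is *optimal* if it maximizes the expected $\gamma$-discounted return from every state. An optimal policy is also optimal among randomized history-dependent strategies. A policy is *accepting* if each of its recurrent classes meets $S\times F$.

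**Definition 3.** A pair $(\beta,\gamma)$ is *sound* for $\mathcal A$ if, on every model, every optimal policy is accepting.

**Problem 1.** Given $\mathcal A$, determine the weights $\beta$ for which $(\beta,\gamma)$ is sound for all $\gamma$ close to one.

The difficulty is that the agent can wait for free. It may use a profitable revision that becomes available only very rarely. A finite counterexample has to exclude all such opportunities.

## IV. Automaton Analysis

### A. Sources and Repairs

Let $G$ be the graph formed by the non-accepting states and the letter edges between them. A *source from $b$* is the law $\mu$ of a random infinite path $e_0e_1\ldots$ in $G$ that starts at $b$. Write $\mu(e)$ for the probability that $e_0=e$, and $\mu_e$ for the conditional law of the remaining path.

A *repair from $q\in C$* is a possibly randomized rule that builds a run of $\mathcal A$ from $q$. At time $t$ it has seen $e_0,\ldots,e_t$. It takes an edge with some letter $\sigma_t$ from its current state $q'$ and receives
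$$\mathbf 1_F(q')-\beta\rho(\lambda(e_t),\sigma_t)\in[-\beta m,1].$$
Let $v(\mu,q)$ be the largest expected discounted return. It is attained by a deterministic repair and satisfies
$$v(\mu,q)=\mathbf 1_F(q)+\sum_e\mu(e)\max_\sigma\big[\gamma\,v(\mu_e,\delta(q,\sigma))-\beta\rho(\lambda(e),\sigma)\big].\tag{1}$$
Here and below, the maximum is over the letters for which $\delta(q,\sigma)$ is defined.

**Definition 4.** Let $\alpha_\beta(\gamma)$ be the infimum of $v(\mu,q)$ over all sources $\mu$ and all $q\in C$, with $\inf\emptyset=\infty$. The *critical weight* is
$$\beta^*=\sup\{\beta>0:\ \alpha_\beta(\gamma)>0\text{ for some }\gamma\in(0,1)\}.$$

The quantity $\alpha_\beta(\gamma)$ is nonincreasing in $\beta$. The critical weight may be infinite.

**Lemma 1.**

1. For all $q,q'\in C$, $\ |v(\mu,q)-v(\mu,q')|\le K:=|C|\,d\,(1+\beta m)$.
2. $(1-\gamma)\alpha_\beta(\gamma)$ is nondecreasing in $\gamma$.
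3. $\beta^*\ge 1/(md)$.

*Proof.* 1) Start at $q'$ and simulate an optimal repair from $q$. Choose a uniformly random state of $C$ and walk to it in $d$ steps. Repeat until a walk ends at the current state of the simulation, and copy the simulation from then on. The simulation is independent of the chosen targets, so each attempt succeeds with probability $1/|C|$. The expected number of steps before copying starts is $|C|d$. Each of them loses at most $1+\beta m$.

2) Let $\gamma<\gamma'$. Divide time into blocks by ending the current block after each step with probability $1-\gamma/\gamma'$, independently. In each block, use a $\gamma$-optimal repair for the current state and the conditional source. Step $j\ge0$ of a block is reached with probability $(\gamma/\gamma')^j$. A block that starts at time $t$ therefore contributes at least $(\gamma')^t\alpha_\beta(\gamma)$ in conditional expectation. Summing over starting times gives
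$$\alpha_\beta(\gamma')\ge\Big(1+\big(1-\tfrac{\gamma}{\gamma'}\big)\tfrac{\gamma'}{1-\gamma'}\Big)\alpha_\beta(\gamma)=\frac{1-\gamma}{1-\gamma'}\,\alpha_\beta(\gamma).$$

3) A repair can be in $F$ at times $d,2d,\ldots$. Hence $\alpha_\beta(\gamma)\ge\gamma^d/(1-\gamma^d)-\beta m/(1-\gamma)$. If $\beta<1/(md)$, this is positive for $\gamma$ near one. ∎

### B. From Models to Sources

A *deviation* against a source from $b$ is defined like a repair, except that it starts at $b$. It may take $\epsilon$-edges, which use a time step but consume no source edge.

Suppose that a policy $\pi$ has a recurrent class that misses $S\times F$. This class uses no $\epsilon$-edge, since none lies on a cycle. Started at a state $(s,b)$ of the class, the edges chosen by $\pi$ form a source from $b$.

**Lemma 2.** If this source admits a deviation with positive expected return, then $\pi$ is not optimal. In particular, $(\beta,\gamma)$ is sound whenever
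$$\gamma^n\alpha_\beta(\gamma)>\beta mn.\tag{2}$$

*Proof.* Keep a simulated copy of $\pi$ and execute its model actions. Pass its automaton edges $e_t$ to the deviation, and execute the edges that the deviation returns. Pause the simulation during $\epsilon$-steps. The model does not depend on the automaton state, so the simulated edges have the law of the source.

Let $l_t$ be the true label when $e_t$ is consumed. Then
$$\rho(l_t,\sigma_t)\le\rho(l_t,\lambda(e_t))+\rho(\lambda(e_t),\sigma_t).$$
The first term on the right is the cost paid by $\pi$. Pauses only postpone this cost, and $\pi$ earns no accepting reward. The new return is therefore at least the return of $\pi$ plus that of the deviation.

For the second claim, walk to $C$ in fewer than $n$ steps and then use an optimal repair for the conditional source. Under (2), this deviation earns at least $-\beta mn+\gamma^n\alpha_\beta(\gamma)>0$. ∎

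## V. Limits of Reward Design

### A. The Sharp Threshold

**Theorem 1.** Let $\mathcal A$ satisfy Assumption 1.

1. If $\beta<\beta^*$, there is $\gamma_0<1$ such that $(\beta,\gamma)$ is sound for every $\gamma\in[\gamma_0,1)$. For rational $\beta$, such a $\gamma_0$ can be computed from $\mathcal A$ and $\beta$.
2. If $\beta>\beta^*$, there is a finite Markov chain with the following property. For all $\gamma$ close to one, every optimal policy started at $(s_0,q_0)$ almost surely visits $F$ only finitely often.
3. Given $\mathcal A$ and a rational $\varepsilon>0$, one can compute $1/\beta^*$ to within $\varepsilon$.

*Proof.* 1) Choose $\gamma_1$ and $a>0$ with $\alpha_\beta(\gamma_1)\ge a$. For $\gamma\ge\gamma_1$, Lemma 1 gives $\alpha_\beta(\gamma)\ge a(1-\gamma_1)/(1-\gamma)$. Thus (2) holds beyond a point that is computable from $a$ and $\gamma_1$.

It remains to find rational $a$ and $\gamma_1$. Truncating the return after $N$ steps changes $v$ by at most $(1+\beta m)\gamma^N/(1-\gamma)$. The truncated value is a maximum of finitely many linear functions of the law of $e_0\ldots e_{N-1}$. For each $b$, this law ranges over all distributions on the length-$N$ paths from $b$ that extend to infinite paths of $G$. Linear programming therefore approximates $\alpha_\beta(\gamma)$ to any precision for rational $\beta,\gamma$. A search over $\gamma$ and $N$ finds $a$ and $\gamma_1$.

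2) This is the main step. It is proved in the Appendix.

3) Running the search of part 1 in parallel for all rational $\beta$ gives lower bounds that converge to $\beta^*$.

For upper bounds, fix a rational $\beta$ and an integer $N$. Consider the statement that some $N$-state Markov chain has a non-accepting optimal policy for every $\gamma$ close to one. There are finitely many labelings, transition supports and policies. Acceptance depends only on the support and the policy, and optimality is expressed by the Bellman equations. The statement is therefore a first-order sentence over the reals, and it is decidable by Tarski's theorem [14].

By part 1, the statement implies $\beta\ge\beta^*$. By part 2, it holds for some $N$ whenever $\beta>\beta^*$. Enumerating $(\beta,N)$ thus gives upper bounds, starting from $\infty$, that converge to $\beta^*$. Since $\beta^*>0$, the reciprocals of the two bounds eventually differ by less than $\varepsilon$. ∎

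### B. Undecidability of the Exact Threshold

Consider a probabilistic finite automaton with one initial state and all transition probabilities in $\{0,\frac12,1\}$. It is undecidable whether some word $w$ has acceptance probability $\operatorname{acc}(w)>1/2$. This is due to Condon and Lipton [10]; see [11, Theorem 1] for this formulation.

**Theorem 2.** From such a probabilistic automaton one can compute an LTL formula and an equivalent deterministic automaton that satisfies Assumption 1, with the following properties.

1. If $\operatorname{acc}(w)\le1/2$ for all $w$, then $\beta^*=1/2$. Moreover, $(\beta,\gamma)$ is sound whenever $\beta\le1/2\le\gamma<1$.
2. Otherwise, $\beta^*<1/2$.

It is therefore undecidable whether $\beta^*\ge1/2$. It is also undecidable whether $(1/2,\gamma)$ is sound for all $\gamma$ close to one.

*Proof.* Let the probabilistic automaton have alphabet $\Gamma$, states $V$, initial state $u_0$ and accepting set $V_F$. Remove its unreachable states. On a letter $a$ it applies one of two maps $\tau_{a,0},\tau_{a,1}:V\to V$, selected by a fair coin.

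*Construction.* Let $I=(\Gamma\times\{0,1\})\cup\{\#\}$. Give each input $i\in I$ its own set $\langle i\rangle$ of two propositions. Put $C=V\times\{0,1\}$ and make all its states accepting. For each $(u,c)\in C$, $i\in I$ and $c'\in\{0,1\}$, add an edge from $(u,c)$ as follows.

- If $i=(a,z)$, it leads to $(\tau_{a,c\oplus z}(u),c')$ and has *price* 2.
- If $i=\#$, it leads to $(u_0,c')$. Its price is 3 if $u\in V_F$ and 1 otherwise.

The letter of this edge consists of $\langle i\rangle$ and as many fresh propositions as its price. Against the label $\langle i'\rangle$, the edge costs its price if $i'=i$. We then call it *honest*. Otherwise it costs its price plus 4.

Add a non-accepting initial state $q_0$ and accepting states $q_1,q_2$. Each letter $\langle i\rangle$ takes $q_0$ to $q_0$, $q_1$ to $q_2$, and $q_2$ to $(u_0,0)$. For a fresh proposition $g$, each letter $\langle i\rangle\cup\{g\}$ takes $q_0$ to $q_1$. The automaton is deterministic. The set $C$ is strongly connected and has a self-loop, so Assumption 1 holds. The sources are exactly the laws of random sequences over $I$.

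Let $[\sigma]$ be the Boolean formula saying that the current letter is $\sigma$. Put $\mathit{idle}=\bigvee_i[\langle i\rangle]$ and $\mathit{go}=\bigvee_i[\langle i\rangle\cup\{g\}]$. Let $\mathit{out}(q)$ be the disjunction of $[\lambda(e)]$ over the edges $e$ leaving $q$. Edges of $C$ have distinct letters, so the automaton recognizes
$$\mathit{idle}\ \mathcal U\ \big(\mathit{go}\wedge\bigcirc\mathit{idle}\wedge\bigcirc^2\mathit{idle}\wedge\bigcirc^3\chi\big),$$
where
$$\chi=\mathit{out}(u_0,0)\wedge\square\bigwedge_{e\text{ in }C}\big([\lambda(e)]\to\bigcirc\,\mathit{out}(\text{target of }e)\big).$$

*Part 1.* Take only honest edges, and choose every $c'$ by a fresh fair coin. Fix the input sequence. After the first $\#$, the bits $c\oplus z$ are independent and fair, so $u$ evolves as in the probabilistic automaton. Each later $\#$ has expected price $1+2\operatorname{acc}(w)\le2$, where $w$ is the word read since the previous $\#$. The first $\#$ costs at most 3, and all other steps cost 2. Hence
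$$\alpha_\beta(\gamma)\ge\frac{1-2\beta}{1-\gamma}-\beta,$$
which gives $\beta^*\ge1/2$. Against a source without $\#$, every step in $C$ costs at least 2. Hence $\beta^*=1/2$.

Now let $\beta\le1/2\le\gamma$. The deviation that adds $g$ at once, copies two letters and then uses this repair earns at least
$$-\tfrac12+\gamma+\gamma^2-\tfrac12\gamma^3>0.$$
Lemma 2 gives soundness.

*Part 2.* Let $w=a_1\ldots a_k$ have $\operatorname{acc}(w)=\frac12+\eta$ with $\eta>0$. Consider the source that repeats $(a_1,z_1)\ldots(a_k,z_k)\#$, with fresh fair bits in every repetition. Define
$$\psi_j(u)=2\Pr[a_{j+1}\ldots a_k\text{ is accepted from }u]-1\in[-1,1].$$
For any repair, let $(u_t,c_t)$ be its state and $D_t$ its Hamming cost at time $t$. Put $j=t\bmod(k+1)$ and $\Psi_t=\psi_j(u_t)$. We claim that, conditionally on the history before input $t$,
$$\mathbb E[D_t-2+\Psi_{t+1}]\ge\Psi_t+2\eta\,\mathbf 1[j=k].\tag{3}$$

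First suppose that the repair is honest at time $t$. If $j<k$, then $D_t=2$ and $c_t$ was chosen before the next bit was drawn, so (3) is an equality. If $j=k$, then $D_t-2=\Psi_t$ and $\Psi_{t+1}=2\eta$, and again equality holds. The quantity $D_t-2+\Psi_{t+1}$ is at most 2 on an honest edge and at least $5-2-1=2$ on any other edge. So (3) holds for every repair.

Summing (3), the expected cost of the first $N$ steps is at least $\bar cN-O(1)$, uniformly over repairs, where $\bar c=2+2\eta/(k+1)$. Summation by parts gives
$$\alpha_\beta(\gamma)\le\frac{1-\beta\bar c}{1-\gamma}+O(1).$$
If $\beta>1/\bar c$, this is negative for $\gamma$ near one. By Lemma 1, $\alpha_\beta(\gamma)$ is then negative for all $\gamma$. Thus $\beta^*\le1/\bar c<1/2$. By Theorem 1, $(1/2,\gamma)$ is unsound for all $\gamma$ near one. ∎

**Corollary 1.** No computable function of $\mathcal A$ and a rational $\beta>\beta^*$ bounds the size of the smallest chain in Theorem 1(2).

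*Proof.* Apply such a bound to the automata of Theorem 2 with $\beta=1/2$, and decide the sentences from the proof of Theorem 1(3) up to that size. One of them is true exactly in case 2 of Theorem 2. This would decide an undecidable problem. ∎

## VI. Case Studies

**Case 1: Surveillance.** Consider $\bigwedge_{i=1}^f\square\lozenge b_i\wedge\square\neg\mathit{Obs}$ with the following frontier automaton. A state consists of a nonempty set $R$ of pending goals and an acceptance flag. A letter $\sigma$ without $\mathit{Obs}$ sets the flag exactly when it meets $R$. It replaces $R$ by $R\setminus\sigma$, or by the full goal set if $R\setminus\sigma$ is empty. Assumption 1 holds with $C=Q$.

Adding one pending goal to each source letter earns at least $(\gamma-\beta)/(1-\gamma)$. Against the source of empty letters, every entry into $F$ needs a revision one step earlier, which is unprofitable for $\beta\ge1$. Hence $\beta^*=1$ for any number of goals.

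**Case 2: An irrational threshold.** Let $\Pi=\{a,b,c\}$. Call a letter *quiet* if it satisfies $z=\neg a\wedge\neg b$. Consider the task
$$\begin{aligned}&\square\lozenge(a\vee b)\ \wedge\ \square\neg(a\wedge b)\ \wedge\ \square\big((a\vee b)\to\bigcirc(z\wedge\bigcirc z)\big)\\&\wedge\ \square\big(a\to\bigcirc\neg(c\wedge\bigcirc c)\big)\ \wedge\ \square(b\to\bigcirc c).\end{aligned}$$
Here $a$ promises that the next two values of $c$ are not both true, and $b$ promises that the next value is true. The automaton has initial state $w$ and $F=\{a_1,b_1\}$.

| State | Edges |
|---|---|
| $w$ | $z\to w$; $\ a\wedge\neg b\to a_1$; $\ b\wedge\neg a\to b_1$ |
| $a_1$ | $z\wedge c\to a_2$; $\ z\wedge\neg c\to y$ |
| $a_2$ | $z\wedge\neg c\to w$ |
| $b_1$ | $z\wedge c\to y$ |
| $y$ | $z\to w$ |

Assumption 1 holds with $C=Q$. Sources emit only quiet letters, so they are processes of bits $c_t$. Put $p=(\sqrt5-1)/2$ and $\kappa=1-p=p^2$. We show that
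$$\beta^*=\frac1{1+\kappa}=\frac{5+\sqrt5}{10}\approx0.724.$$

For the upper bound, let the bits be independent with mean $p$. This source is a two-state Markov chain. It breaks either promise with probability $\kappa$, which forces another revision within two steps. At $\beta=1/(1+\kappa)$, a promise made at time $t$ contributes at most
$$\gamma^t(-\beta+\gamma-\beta\kappa\gamma^2)=-\beta\gamma^t(1-\gamma)(1-\kappa\gamma)<0.$$
So the value at $w$ is zero for every $\gamma$, and optimal policies never leave $w$.

For the lower bound, take any source. Call a promise *good* at time $t$ if its conditional probability of being broken is at most $\kappa$. If neither promise is good, then, conditionally on the past,
$$\Pr[c_{t+1}=1]<p\qquad\text{and}\qquad\Pr[c_{t+1}=c_{t+2}=1]>p^2.$$
The event $c_{t+1}=1$ then has probability greater than $\kappa$, and on that event $b$ is good at time $t+1$.

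Let the repair make a good promise whenever it is at $w$ and one exists. It mends a broken promise with one revision. In any four consecutive steps it makes a promise with probability at least $\kappa$. For $\gamma>\beta(1+\kappa)$, this gives
$$\alpha_\beta(\gamma)\ge-\beta+\big(\gamma-\beta(1+\kappa)\big)\frac{\kappa\gamma^3}{1-\gamma^4}.$$
If $\beta<1/(1+\kappa)$, the right side is positive for $\gamma$ near one.

On a deterministic model, the source in Lemma 2 is a single path. One of the two promises is then certain to be kept, so all optimal policies accept whenever $\beta<\gamma$. Every weight in $(\beta^*,1)$ thus passes all deterministic tests for $\gamma$ near one, yet fails on the two-state chain.

In this example $\beta^*$ itself is unsound, whereas in Theorem 2(1) it is sound. Theorem 1 therefore cannot include the endpoint on either side.

**Case 3: Several accepting components.** Let $X$ be a set of six propositions, let $Y=\emptyset$, and let $b,c$ be two further propositions. The following automaton has initial state $w$ and $F=\{f,g_X,g_Y\}$. It violates Assumption 1.

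| State | Edges |
|---|---|
| $w$ | $X,Y\to w$; $\ X\cup\{b\}\to u$; $\ X\cup\{c\}\to g_X$; $\ \{c\}\to g_Y$ |
| $u$ | $X\to u$; $\ Y\to f$ |
| $f$ | $X,Y\to w$ |
| $g_X$ | $X\to g_X$ |
| $g_Y$ | $Y\to g_Y$ |

For every $\beta\in(1/2,1)$, neither of the first two conclusions of Theorem 1 holds.

First fix a model. A non-accepting recurrent class stays at $w$ or at $u$. If it uses only one of the letters $X,Y$, then walking to the matching state $g_X$ or $g_Y$ is a deviation whose return tends to infinity as $\gamma\to1$. Otherwise it stays at $w$ and uses both letters infinitely often. Adding $b$ to the first $X$ is then a deviation whose return tends to $1-\beta>0$. The first claim of Lemma 2 still applies, and there are finitely many policies. So on this model all optimal policies accept for $\gamma$ near one.

Now fix $\gamma>1/2$. Take the chain that switches between labels $X$ and $Y$ with probability $(1-\gamma)/\gamma$. The time $\tau$ to the next switch satisfies $\mathbb E\gamma^\tau=1/2$. From either state, the expected discounted time spent at each label is at least $1/(3(1-\gamma))$. Hence $g_X$ and $g_Y$ have value at most $(1-2\beta)/(1-\gamma)<0$.

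An excursion through $u$ costs at least $\beta$ at its start and earns at most one reward. That reward follows either a revision of six propositions, which costs more than it earns, or a true switch. The excursion therefore has expected return at most $-\beta+1/2<0$. Optimal policies stay at $w$, so $(\beta,\gamma)$ is unsound for every $\gamma>1/2$.

## VII. Conclusions

Under Assumption 1, acceptance in the relaxed product of [1] can be guaranteed without knowledge of the environment for every weight below $\beta^*$. For larger weights the guarantee fails at all discount factors near one. The threshold can be approximated, but no algorithm compares it exactly with a given rational. These results concern exactly optimal policies and acceptance of the revised word. The complexity of approximating $1/\beta^*$ remains open, as does the computability of the corresponding thresholds for automata with several accepting components.

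## Appendix: Proof of Theorem 1(2)

Write $\beta'>\beta^*$ for the weight in the theorem, and fix $\beta\in(\beta^*,\beta')$. Then $\alpha_\beta(\gamma)\le0$ for all $\gamma$.

We first construct a process, possibly with infinitely many states, that carries bounded upper estimates of the agent's future profit. We then round these estimates to finitely many values. The rounding is exact on a set of runs that never merge. Every other error is charged to a revision and paid from the margin $\beta'-\beta$.

A *node* is a pair $x=(b,h)$ with $b\in Q\setminus F$ and $h\in[0,\infty)^C$. A *move* at $x$ consists of a distribution $p$ on the edges of $G$ leaving $b$, and a successor node $x_e=(b_e,h_e)$ for each $e\in\operatorname{supp}p$. Here $b_e$ is the target of $e$, and we require
$$h(q)\ge\mathbf 1_F(q)+\sum_ep_e\max_\sigma\big[h_e(\delta(q,\sigma))-\beta\rho(\lambda(e),\sigma)\big]\quad\text{for all }q\in C.\tag{4}$$

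We will use the following *limit property*. Suppose that $x_k\to x$ and that each $x_k$ has a move with successors in a fixed compact set. Along a subsequence, the distributions converge to some $p$ and the successors converge for each $e\in\operatorname{supp}p$. By continuity of (4), these limits form a move at $x$.

**Lemma 3.** There is a nonempty compact set $\mathcal X$ of nodes, each of which has a move with all successors in $\mathcal X$.

*Proof.* Let $\mathcal Y_\gamma$ consist of the nodes $(b,\,v(\mu,\cdot)-\alpha_\beta(\gamma))$, where $\mu$ is a source from $b$. By Lemma 1, the entries of each such vector differ by at most $K$. By the definition of $\alpha_\beta$, some node of $\mathcal Y_\gamma$ has all entries at most $K+1$.

Subtract $\alpha_\beta(\gamma)$ from (1) and use $(1-\gamma)\alpha_\beta(\gamma)\le0$. This shows that every node of $\mathcal Y_\gamma$ satisfies (4) with $\gamma h_e$ in place of $h_e$, and with successors in $\mathcal Y_\gamma$.

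Let $\mathcal Y$ be the set of limits of sequences $x_k\in\mathcal Y_{\gamma_k}$ with $\gamma_k\to1$. It is nonempty and closed. Given such a convergent sequence, pass to a subsequence on which the distributions $p_k$ have constant support and converge to some $p$. Since entries differ by at most $K$, we may also assume that each $h_{k,e}$ either converges or tends to infinity in every coordinate.

Every maximum in (4) is at least $-\beta m$, and the left side stays bounded. So $h_{k,e}\to\infty$ forces $p_e=0$. The terms with $p_e=0$ have nonnegative lower limit and can be dropped. Hence every node of $\mathcal Y$ has a move into $\mathcal Y$.

For each $b$ that occurs in $\mathcal Y$, choose a reference node $(b,h^b)\in\mathcal Y$. Let $B$ be the largest entry of any reference node. Let $\mathcal X$ consist of the nodes of $\mathcal Y$ with all entries at most $B+K$. A successor outside $\mathcal X$ has all entries greater than $B$. Replacing it by its reference node preserves (4). ∎

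Write $\delta_e(q)=\delta(q,\lambda(e))$. The *unrevised run* from $q$ applies these partial maps along the edges that are drawn.

**Lemma 4.** There are an integer $T\ge1$, a nonempty set $Z$ of pairs $(x,P)$ with $x\in\mathcal X$ and $P\subseteq C$, and a move at $x$ for each pair, with the following properties.

1. For each edge $e$ in the support of the move, $\delta_e$ is defined on $P$ and $(x_e,\delta_eP)\in Z$.
2. The numbers $h(q)$, for $((b,h),P)\in Z$ and $q\in P$, form a finite set.
3. Play $T$ successive moves from $(x,P)\in Z$, ending at $(x',P')$. For each $q\in C\setminus P$, with probability at least $1/T$ the unrevised run from $q$ is undefined or ends in $P'$.

*Proof.* Call a set of pairs *$j$-persistent* if each of its pairs $(x,P)$ has $|P|=j$ and has a move of the following kind: for every $e$ in the support, $\delta_e$ is defined and injective on $P$, and $(x_e,\delta_eP)$ belongs to the set.

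The set $\mathcal X\times\{\emptyset\}$ is $0$-persistent. Let $j\le|C|$ be the largest integer for which a nonempty $j$-persistent set exists. Let $Z_0$ be the union of all $j$-persistent sets. It is $j$-persistent, and by the limit property so is its closure. Hence $Z_0$ is compact. Fix a witnessing move for each of its pairs.

*Property 3 holds on $Z_0$.* Let $a_T(x,P,q)$ be the probability in that property. It is nondecreasing in $T$. Consider sequences $(x_k,P,q)$ with $(x_k,P)\in Z_0$ and $q\notin P$. Call such a sequence *escaping* if $x_k$ converges and $a_T(x_k,P,q)\to0$ for every fixed $T$.

If no $T$ works, then for every $k$ some triple has $a_k<1/k$. By compactness, these triples have an escaping subsequence. So the set $W$ of pairs $(\lim x_k,\,P\cup\{q\})$, taken over all escaping sequences, is nonempty.

Take an escaping sequence and pass to a subsequence whose moves converge. Let $e$ have positive probability in the limit move. Since $a_1(x_k,P,q)\to0$, the state $\delta_e(q)$ is defined and lies outside $\delta_eP$. Moreover,
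$$p_{k,e}\;a_T(x_{k,e},\delta_eP,\delta_e(q))\le a_{T+1}(x_k,P,q),$$
so the successors also form an escaping sequence. Thus $W$ is $(j+1)$-persistent, which contradicts the choice of $j$.

*Property 2 holds on a subset closed under moves.* Choose a pair that minimizes $\sum_{q\in P}\sqrt{h(q)}$ over $Z_0$. Take $\sigma=\lambda(e)$ in (4) and use concavity of the square root. This gives
$$\sum_{q\in P}\sqrt{h(q)}\ \ge\ \sum_{q\in P}\sqrt{\sum_ep_eh_e(\delta_e(q))}\ \ge\ \sum_ep_e\sum_{q\in P}\sqrt{h_e(\delta_e(q))}.$$
By injectivity and minimality, the last expression is at least the first. So equality holds throughout, and every successor is again a minimizer. Strict concavity gives $h_e(\delta_e(q))=h(q)$ for all $q\in P$ and all $e$ in the support.

Let $Z$ consist of the pairs reachable from the chosen minimizer. It has all three properties. ∎

*The finite chain.* Put $\theta=(\beta'-\beta)/3$. Partition $Z$ into finitely many cells so that pairs in one cell have the same $b$, the same $P$ and the same restriction $h|_P$, and their vectors $h$ differ by at most $\theta/T$ in each coordinate. This is possible by Lemma 4(2) and the boundedness of $\mathcal X$. Choose a representative of each cell.

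Generate a path of $G$ in blocks. A block starts at a representative and plays $T$ moves. Its final pair is then replaced by the representative of its cell. This is a finite Markov chain: a state records the representative at the start of the block and the edges drawn so far, and its label is the letter of the last edge.

Take a path of $\mathcal A$ from $q_0$ to the state $b$ of some representative. Prefix the chain with deterministic states that spell the letters of this path and lead to one of the possible first states of that representative's block. From $(s_0,q_0)$, the agent can follow this path and then the drawn edges at no cost. The optimal return from $(s_0,q_0)$ is therefore nonnegative.

*One block.* Consider any strategy that is at $q\in C$ when a block starts at $((b,h),P)$. Condition on the history before the first edge of the block is drawn. Let $N$ be the number of accepting rewards in the block and $D$ its total Hamming cost. Let the block end at $((b',h'),P')$ with the agent at $q'$, and let $\hat h$ be the vector of the new representative. Applying (4) $T$ times gives
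$$\mathbb E[N-\beta D+h'(q')]\le h(q).\tag{5}$$

Define the potentials before and after the block by
$$\Phi=h(q)+\theta\,\mathbf 1[q\notin P],\qquad\Phi'=\hat h(q')+\theta\,\mathbf 1[q'\notin P'].$$
The rounding is exact on $P'$, so
$$\Phi'\le h'(q')+\theta(1+1/T)\,\mathbf 1[q'\notin P'].\tag{6}$$
The cost $D$ is an integer, and $D=0$ means that the agent follows the unrevised run. Parts 1 and 3 of Lemma 4 therefore give
$$\Pr[q'\notin P']\le\mathbb ED+(1-1/T)\,\mathbf 1[q\notin P].\tag{7}$$
Combine (5)–(7), using $1+1/T\le2$ and $(1+1/T)(1-1/T)\le1$:
$$\mathbb E\big[N-(\beta+2\theta)D+\Phi'\big]\le\Phi.\tag{8}$$

*Conclusion.* Consider a recurrent class, of any policy, that meets $S\times F$. By Assumption 1 it lies in $S\times C$. Let $\nu>0$ be its frequency of accepting states and $\bar c$ its mean Hamming cost. The potential is bounded, so summing (8) over blocks gives $\nu\le(\beta+2\theta)\bar c$. Hence $\bar c>0$. Since $\beta'=\beta+3\theta$, the mean reward $\nu-\beta'\bar c$ is strictly negative.

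Every other recurrent class has nonpositive mean reward. So a policy that reaches an accepting recurrent class from $(s_0,q_0)$ with positive probability has negative mean reward from that state. Its discounted return tends to $-\infty$ as $\gamma\to1$. There are finitely many policies, and the optimal return is nonnegative. For $\gamma$ near one, no such policy is optimal. ∎
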